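# On the Arity of Optimal Gain Ratio Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gain ratio is known to be *well-behaved*: its optimal partitions of a numerical value range are cut at boundary points, and even at segment borders. This tells where the cut points may lie, but not how many of them an optimal partition uses. We determine the worst-case order of that number. If there are two classes and the class frequency is monotone in the attribute, then every optimal partition is binary. For any number of classes with monotone frequencies, the arity is bounded by an absolute constant. For $n$ examples that form $r\ge2$ monotone runs, and a fixed number of classes, the arity is $O(r^{5/7}(n\log r)^{2/7})$. This bound is tight once $n$ exceeds a constant multiple of $r\log r$. Counting segment borders cannot give anything better than $r^{1/3}n^{2/3}$.

## 1 Introduction

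A decision tree learner that tests a numerical attribute has to cut the attribute's value range into intervals. Two choices are involved: where to cut, and how many times. Both are usually left to an *evaluation function*. Information gain never decreases when a cut point is added, so it cannot make the second choice. Quinlan's *gain ratio* [14], the default function of C4.5 [15], therefore divides the gain by the entropy of the interval sizes.

The first choice is well understood. Fayyad and Irani [8] showed that the binary split with the best information gain lies on a *boundary point*. Elomaa and Rousu [4, Theorem 6] proved the same for gain ratio, although this function is not convex. They also gave a sample on which the statement fails for partitions into exactly three intervals. The difficulty disappears when the arity is only bounded from above, and they later extended their theorem to multisplits [5] and narrowed boundary points down to *segment borders* [7].

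These results leave open the second choice, which is the one that gain ratio was designed for. They allow an optimal partition to use every segment border. To our knowledge no better bound on its arity has been given.

This paper strengthens the well-behavedness theorem by such a bound. We first recall the earlier results and state the new theorem. We then express the value of a cut point as an integral over the windows that contain it. From this formula we derive that gain ratio cuts a monotone two-class range exactly once. Finally, we bound the arity on arbitrary ranges and construct samples that attain the bound.

## 2 Partitions and their gain ratio

The sample $S$ consists of $n$ examples from $m\ge2$ classes, sorted by a numerical attribute. Examples with the same attribute value form a *bin*, and an *interval* is a non-empty union of consecutive bins. We identify a set of examples with its vector $z=(z_1,\dots,z_m)$ of class counts. Its size is $|z|=\sum_y z_y$ and its *class distribution* is $z/|z|$.

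Logarithms are natural, $H$ denotes entropy, and $D$ denotes relative entropy. Let $P=(S_1,\dots,S_k)$ be a partition of an interval $U$ into intervals. Write $p_i=|S_i|/|U|$, and let $q_i$ and $q_U$ be the class distributions of $S_i$ and $U$. The information gain and the split information of $P$ are
$$IG(P)=H(q_U)-\sum_i p_iH(q_i)=\sum_i p_iD(q_i\|q_U),\qquad \kappa(P)=-\sum_i p_i\ln p_i .$$
For $k\ge2$ the gain ratio is $GR(P)=IG(P)/\kappa(P)$. For adjacent intervals $U$ and $V$ we denote by $U|V$ the binary partition of $U\cup V$ that they form.

We assume throughout that the bins do not all have the same class distribution. Then some binary partition of $S$ has positive gain, because otherwise all prefixes of the range, and hence all bins, would have distribution $q_S$.

**Definition 1** A partition of $S$ is *optimal* if, for some $K\in\{2,3,\dots,\infty\}$, it maximizes $GR$ among the partitions with at least two and at most $K$ intervals. A partition is *irreducible* if its gain ratio is positive and cannot be increased by deleting some, but not all, of its cut points.

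Every optimal partition is irreducible.

As is usual in fractional programming [3], we turn the ratio into a difference. For $\lambda>0$ let
$$w_\lambda(z)=\sum_y z_y\ln z_y-(1-\lambda)|z|\ln|z|=-|z|H(z/|z|)+\lambda|z|\ln|z| ,$$
with $w_\lambda(0)=0$. For a partition $P$ of $U$ put
$$\Phi_\lambda(P)=\sum_i w_\lambda(S_i)-w_\lambda(U)=|U|\bigl(IG(P)-\lambda\kappa(P)\bigr).$$
Thus $\Phi_\lambda(P)$ has the sign of $GR(P)-\lambda$ when $k\ge2$, and it vanishes when $k=1$. The function $-|z|H(z/|z|)$ is convex by the log-sum inequality [2]. Hence $w_\lambda$ is convex, and it is strictly convex on every line along which $|z|$ varies.

## 3 Well-behavedness and monotone runs

**Definition 2 (Elomaa and Rousu [7])** A *segment* is a maximal sequence of consecutive bins with the same class distribution. A cut point between two segments is a *segment border*.

A cut point is a boundary point unless the two bins next to it contain examples of one and the same class only. Every segment border is therefore a boundary point, and the next theorem contains that of [4] as the case $K=2$. We include a short proof of the form that we need.

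**Theorem 1 (Elomaa and Rousu [4, 5, 7])** *The cut points of an optimal partition are segment borders.*

**Proof** Let the partition have gain ratio $\lambda$. Suppose that it cuts between two bins with the same distribution $q$, and let $a$ and $c$ be the intervals on the two sides. The function $s\mapsto w_\lambda(a+sq)+w_\lambda(c-sq)$ is strictly convex. Moving the cut point over one of the two bins therefore makes $\Phi_\lambda$ positive. The new partition has no more intervals than the old one. Since $\Phi_\lambda>0$, it has at least two intervals and a gain ratio above $\lambda$, a contradiction. □

For strictly convex evaluation functions no segment border can be ignored [6], and information gain with unrestricted arity cuts at all of them. For gain ratio a coarser unit than the segment turns out to matter.

**Definition 3** A sequence of intervals is *monotone* if the relative frequency of each class is non-decreasing or non-increasing along it. The direction may depend on the class. A *run* is a monotone sequence of consecutive bins. We denote by $r$ the least number of runs into which the range can be divided.

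Merging neighbors keeps a sequence monotone, since the new frequencies are weighted averages of the old ones. In particular, every partition of a single run is monotone. A run may contain arbitrarily many segments. Our main result is the following.

**Theorem 2** *Every optimal partition is cut at segment borders, and its arity $k$ satisfies the following bounds.*

1. *If $r=1$ and $m=2$, then $k=2$.*
2. *If $r=1$, then $k\le31$ for every $m$.*
3. *In all cases $k=O\bigl(m^{3/7}r^{5/7}(n\ln(mr))^{2/7}\bigr)$.*

*Conversely, there is a constant $c_0$ such that, for all $r\ge2$ and $n\ge c_0r\ln r$, some two-class sample with at most $n$ examples and at most $r$ runs has a unique best partition, whose arity is $\Omega\bigl(r^{5/7}(n\ln r)^{2/7}\bigr)$. All implied constants are absolute.*

The three bounds and the converse are proved as Theorems 3–6.

Related questions have been studied in quantization. For two classes, the groupings with the best information gain can be taken to be intervals in the order of class frequency [1, 11]. Similar descriptions of the cells are known when their entropy is penalized [12]. These results concern the shape of the cells rather than their number. György et al. [9] ask whether an entropy-penalized quantizer has finitely or infinitely many cells, with the weight of the penalty given in advance. Here the weight $\lambda$ is the optimal ratio itself, and all our bounds depend on this fact.

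## 4 The contribution of a single cut point

In an irreducible partition each cut point must be at least as good locally as the whole partition is globally.

**Lemma 1** *If $P=(S_1,\dots,S_k)$ is irreducible, then $GR(S_l|S_{l+1})\ge GR(P)$ for all $l<k$.*

**Proof** Let $\lambda=GR(P)$, and let $P'$ result from merging $S_l$ and $S_{l+1}$. Then $\Phi_\lambda(P')\le0$ and $0=\Phi_\lambda(P)=\Phi_\lambda(P')+\Phi_\lambda(S_l|S_{l+1})$. □

To compare cut points with each other, lay the intervals of a partition end to end on the real axis, giving $S_i$ length $|S_i|$. Let $t_l$ be the point between $S_l$ and $S_{l+1}$, and put $q(u)=q_i$ for $u$ in $S_i$. For a *window* $[u,v]$, let $\bar q$ be the average of $q(\cdot)$ over it and define
$$g(u,v)=1-\sum_y\frac{q(u)_y\,q(v)_y}{\bar q_y}=\sum_y\frac{(\bar q_y-q(u)_y)(q(v)_y-\bar q_y)}{\bar q_y}.\tag{1}$$
Classes that do not occur in the window are left out of the sums.

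**Lemma 2** *If $U$ and $V$ are adjacent unions of consecutive intervals of the partition, with $U$ on the left, then*
$$\Phi_\lambda(U|V)=\int_{u\in U}\int_{v\in V}\frac{g(u,v)-\lambda}{v-u}\,dv\,du .$$

**Proof** Let
$$\psi(x,x')=(x+x')\ln(x+x')-x\ln x-x'\ln x'=\int_0^x\!\!\int_0^{x'}\frac{d\zeta\,d\xi}{\xi+\zeta}.$$
By definition, $\Phi_\lambda(U|V)=(1-\lambda)\psi(|U|,|V|)-\sum_y\psi(U_y,V_y)$. Here $\psi(|U|,|V|)$ is the integral of $1/(v-u)$ over $U\times V$. Let $t$ be the point between $U$ and $V$. The substitution $\xi=\int_u^t q(s)_y\,ds$, $\zeta=\int_t^v q(s)_y\,ds$ shows that $\psi(U_y,V_y)$ is the integral of $q(u)_y\,q(v)_y/((v-u)\bar q_y)$ over $U\times V$. □

Suppose that $u\in S_l$ and $v\in S_{l+1}$. Put $\theta=(v-t_l)/(v-u)$ and $\delta_l=q_{l+1}-q_l$. Then $g(u,v)$ equals
$$f_l(\theta)=1-\sum_y\frac{q_{l,y}\,q_{l+1,y}}{q_{l,y}+\theta\delta_{l,y}}=\sum_y\frac{\theta(1-\theta)\,\delta_{l,y}^2}{q_{l,y}+\theta\delta_{l,y}} .$$
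The first expression shows that $f_l$ is concave on $(0,1)$, and the second that it is non-negative. With $\rho=v-u$ we have $du\,dv=\rho\,d\rho\,d\theta$, so Lemma 2 becomes
$$\Phi_\lambda(S_l|S_{l+1})=\int_0^1\bigl(f_l(\theta)-\lambda\bigr)\min\Bigl\{\frac{|S_l|}{1-\theta},\frac{|S_{l+1}|}{\theta}\Bigr\}\,d\theta .\tag{2}$$
In particular, $GR(S_l|S_{l+1})$ is a weighted average of $f_l$.

The next lemma combines Lemma 1 with a Hellinger distance bound that is known from strong data processing inequalities (see [13]). Square roots of vectors are taken coordinatewise.

**Lemma 3** *In an irreducible partition with gain ratio $\lambda$ we have $\|\sqrt{q_l}-\sqrt{q_{l+1}}\|_2^2\ge\lambda$ for all $l<k$.*

**Proof** Let $\beta=\sum_y\sqrt{q_{l,y}\,q_{l+1,y}}$. The Cauchy–Schwarz inequality gives
$$f_l(\theta)\le1-\beta^2\le2(1-\beta)=\|\sqrt{q_l}-\sqrt{q_{l+1}}\|_2^2 .$$
Now use (2) and Lemma 1. □

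## 5 Gain ratio does not multisplit a monotone two-class range

Enlarging one side of a binary split can lower its gain ratio, because the split may become more uneven. The key observation is that, along a monotone sequence, the ratio cannot fall to the lower of the two local values.

**Lemma 4** *Let $m=2$ and $\lambda>0$, and let $U,V,W$ be a monotone sequence of consecutive intervals. If $GR(U|V)\ge\lambda$ and $GR(V|W)\ge\lambda$, then $GR(U\cup V\,|\,W)>\lambda$.*

**Proof** Let $a,b,c$ be the count vectors of $U,V,W$, and let $\alpha,\beta,\gamma$ be their frequencies of the first class. Both local gains are positive, so we may name the classes so that $\alpha<\beta<\gamma$. Apply Lemma 2 to the partition $(U,V,W)$. It suffices to show that
$$J=\Phi_\lambda(U\cup V\,|\,W)-\Phi_\lambda(V|W)=\int_{u\in U}\int_{v\in W}\frac{g(u,v)-\lambda}{v-u}\,dv\,du$$
is positive.

*Reduction to one variable.* The count vectors of the windows in this integral fill the parallelogram
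$$\Pi=\{sa+b+tc: 0\le s,t\le1\}.$$
Write such a vector as $z=\rho\,(x,1-x)$. Then $v-u=\rho$ and $du\,dv=dz/(\gamma-\alpha)=\rho\,d\rho\,dx/(\gamma-\alpha)$. By (1), $g(u,v)$ equals
$$h(x)=\frac{(x-\alpha)(\gamma-x)}{x(1-x)}=1-\frac{\alpha\gamma}{x}-\frac{(1-\alpha)(1-\gamma)}{1-x},$$
which is concave. Let $\ell(x)$ be the length of the set $\{\rho:\rho(x,1-x)\in\Pi\}$. Then
$$(\gamma-\alpha)J=\int_\alpha^\gamma(h-\lambda)\,\ell\,dx .$$

The same computation applies to $\Phi_\lambda(U|V)\ge0$, with the parallelogram $\Pi_0=\{sa+tb:0\le s,t\le1\}$ and its length function $\ell_0$. It gives $\int_\alpha^\beta(h_0-\lambda)\ell_0\,dx\ge0$, where $h_0(x)=(x-\alpha)(\beta-x)/(x(1-x))$. Since $h>h_0$ on $(\alpha,\beta)$,
$$\int_\alpha^\beta(h-\lambda)\,\ell_0\,dx>0 .\tag{3}$$
Thus $h$ exceeds $\lambda$ somewhere in $(\alpha,\beta)$. By the hypothesis on $V|W$, it likewise exceeds $\lambda$ somewhere in $(\beta,\gamma)$. As $h$ is concave, there is an $x_0\in[\alpha,\beta)$ such that $h\le\lambda$ on $(\alpha,x_0)$ and $h>\lambda$ on $(x_0,\beta)$.

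*Comparison of the weights.* Write $b=\mu a+\nu c$ with $\mu,\nu>0$. For $x\in(\alpha,\beta)$, the ray through $(x,1-x)$ consists of the points $\eta(\sigma a+b)$ with $\eta\ge0$. Here $\sigma=\sigma(x)$ decreases from $\infty$ to $0$ as $x$ goes from $\alpha$ to $\beta$. Such a point is in $\Pi_0$ exactly when $\eta\le\min\{1,1/\sigma\}$. Moreover,
$$\eta(\sigma a+b)=\bigl(\sigma+(\eta-1)(\sigma+\mu)\bigr)a+b+(\eta-1)\nu c ,$$
so the point is in $\Pi$ exactly when $0\le\eta-1\le\min\{1/\nu,\,(1-\sigma)/(\sigma+\mu)\}$. Hence
$$\omega(x):=\frac{\ell(x)}{\ell_0(x)}=\min\Bigl\{\frac1\nu,\ \frac{\max\{0,1-\sigma\}}{\sigma+\mu}\Bigr\}.$$
This ratio is non-decreasing in $x$ and positive near $\beta$. Put $\omega(\alpha)=0$.

*Conclusion.* On $(\alpha,\beta)$ we now have $(h-\lambda)\,\omega\ge(h-\lambda)\,\omega(x_0)$. If $\omega(x_0)>0$, then (3) gives $\int_\alpha^\beta(h-\lambda)\ell\,dx>0$. If $\omega(x_0)=0$, then $(h-\lambda)\ell$ is non-negative on $(\alpha,\beta)$ and positive near $\beta$, with the same conclusion.

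Exchanging $U$ with $W$, and the two classes with each other, shows that the integral over $(\beta,\gamma)$ is positive too. Hence $J>0$. □

**Theorem 3** *Let $m=2$, and let $P$ be a monotone partition with positive gain and at least three intervals. Then one of its cut points alone has a strictly larger gain ratio than $P$.*

**Proof** Consider the partitions defined by non-empty sets of cut points of $P$. Let $(S_1,\dots,S_k)$ be any best one among them, and let $\lambda$ be its gain ratio. It is monotone and irreducible, so $GR(S_l|S_{l+1})\ge\lambda$ for all $l$ by Lemma 1.

Suppose that $k\ge3$. For $j=2,\dots,k-1$ in turn, apply Lemma 4 to $S_1\cup\dots\cup S_{j-1}$, $S_j$ and $S_{j+1}$. Each application supplies the first hypothesis of the next. The last one gives $GR(S_1\cup\dots\cup S_{k-1}\,|\,S_k)>\lambda$, a contradiction. Thus every best partition is binary, and $P$ is not among them. □

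This proves part 1 of Theorem 2. On a monotone two-class range, the best boundary point of [4] beats all multisplits, and a single scan finds it.

Theorem 3 assumes nothing about the bins inside the intervals. On *every* two-class sample, therefore, an optimal partition is either binary or changes direction. The theorem also applies to nominal attributes, whose values may be grouped freely.

**Corollary 1** *Let $m=2$, and consider a nominal attribute with positive information gain. Every grouping of its values that maximizes gain ratio has exactly two groups. One such grouping is obtained by cutting the list of values, sorted by class frequency, at a single point.*

**Proof** Sorting the groups by class frequency makes them monotone, so the first claim follows from Theorem 3.

For the second claim we adapt the classical two-class argument (cf. [1]). Let $\lambda$ be the best ratio and let $z$ be one group of a best grouping. The convex function $\varphi(x)=w_\lambda(x)+w_\lambda(S-x)-w_\lambda(S)$ is non-positive on the count vectors of all sets of values, and $\varphi(z)=0$. The vertices of the convex hull of these vectors are prefixes and suffixes of the sorted list. Write $z$ as a convex combination of vertices with positive coefficients. Then $\varphi$ vanishes at each of them. One of them differs from both $0$ and $S$, since otherwise $z$ would have zero gain. □

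With more classes Theorem 3 fails. The three bins $(0,2,1,1)$, $(2,2,2,2)$ and $(1,1,2,0)$ form a run. Both binary splits have gain ratio $0.1356\ldots$, while the three-way split has $0.1362\ldots$. Nevertheless, the arity remains bounded.

**Theorem 4** *For any number of classes, a monotone irreducible partition has at most 31 intervals.*

**Proof** Let $\lambda$ be the gain ratio and rescale the axis to $[0,1]$, so that $S_i$ has length $p_i$. Put $C_0=1$, and for $1\le l<k$ put
$$C_l=1-t_l,\qquad \Delta_l=\ln\frac{C_{l-1}}{C_l},\qquad T_l=\frac1\lambda\int_{C_l}^1\frac{f_l(\theta)}{\theta}\,d\theta\ \ge0 .$$
We bound $\sum_lT_l$ from both sides.

*Upper bound.* For a window $[u,v]$ let $\theta_l=(v-t_l)/(v-u)$. We claim that
$$g(u,v)\ge\sum_{l:\,u<t_l<v}f_l(\theta_l).\tag{4}$$
Consider a class $y$ with non-decreasing frequency. Its term in the second expression of (1) is
$$\frac{\sum_j\theta_j\delta_{j,y}}{q(u)_y+\sum_j\theta_j\delta_{j,y}}\cdot\sum_l(1-\theta_l)\delta_{l,y},$$
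where the sums are over the cut points in the window. For each $l$ with $\delta_{l,y}>0$, the fraction is at least $\theta_l\delta_{l,y}/(q_{l,y}+\theta_l\delta_{l,y})$, because $q(u)_y\le q_{l,y}$. So the term is at least the contribution of class $y$ to the right side of (4). Reversing the axis handles the non-increasing classes, and (4) follows.

By irreducibility, the binary split at $t_{k-1}$ has gain ratio at most $\lambda$. Lemma 2 therefore gives
$$\int_{t_{k-1}}^1\int_0^{t_{k-1}}\frac{g(u,v)}{v-u}\,du\,dv\le\lambda\,\psi(1-p_k,p_k)\le\lambda p_k\Bigl(1+\ln\frac1{p_k}\Bigr).$$
Insert (4) on the left. For fixed $v$ we have $du/(v-u)=d\theta_l/\theta_l$. As $u$ goes from $0$ to $t_l$, the variable $\theta_l$ goes from $1-t_l/v\le C_l$ to $1$. Hence
$$\sum_lT_l\le1+\ln(1/p_k).\tag{5}$$

*Lower bounds.* By Lemma 1 and (2), $f_l$ is at least $\lambda$ somewhere. Being concave and non-negative, it satisfies $f_l(\theta)\ge\lambda\min\{\theta,1-\theta\}$. Integration gives
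$$T_l\ge\ln2-C_l\qquad\text{if }C_l\le1/2 .\tag{6}$$

Next we show that
$$T_l\ge\Delta_l+\min\Bigl\{\ln\frac1{C_{l-1}}-1,\ (1-C_{l-1})(1-e^{-\Delta_l})\Bigr\}.\tag{7}$$
Concavity and non-negativity make $f_l(\theta)/(1-\theta)$ non-decreasing. If this quotient is at least $\lambda$ at $\theta=C_l$, then
$$T_l\ge\int_{C_l}^1\frac{1-\theta}{\theta}\,d\theta\ge\ln\frac1{C_l}-1,$$
which is the first alternative in (7).

Otherwise $f_l<\lambda$ on $(0,C_l]$. The integral (2) is non-negative, and it remains so when this part is removed. With $\chi(\theta)=\min\{p_l/(p_{l+1}(1-\theta)),\,1/\theta\}$ we get
$$T_l\ge\frac1\lambda\int_{C_l}^1f_l\,\chi\,d\theta\ge\int_{C_l}^1\chi\,d\theta .$$
Let $s=e^{-\Delta_l}\ge C_l$. Since $p_l/p_{l+1}\ge p_l/C_l=(1-s)/s$, we have $\chi(\theta)=1/\theta$ for $\theta\ge s$ and $\chi(\theta)\ge(1-s)/s$ for $\theta<s$. Thus
$$T_l\ge\Delta_l+(s-C_l)\frac{1-s}{s}=\Delta_l+(1-C_{l-1})(1-s),$$
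which is the second alternative.

*Counting.* Let $L$ be the number of cut points with $C_l\le1/2$. They are of three kinds.

- If $C_l>1/4$, then $T_l\ge0.16$ by (6).
- If $C_l\le1/4<C_{l-1}$, which holds for at most one $l$, then $T_l\ge\ln(1/C_l)-\ln4$ by (7).
- If $C_{l-1}\le1/4$, then $T_l\ge\Delta_l+0.16$. This follows from (6) when $\Delta_l<1/4$. Otherwise it follows from (7), since $\frac34(1-e^{-1/4})>0.16$.

The terms $\Delta_l$ telescope and $C_{k-1}=p_k$, so
$$\sum_lT_l\ge\ln(1/p_k)-\ln4+0.16\,(L-1).$$
This also holds when no $C_l$ is at most $1/4$, for then $p_k>1/4$. Comparison with (5) gives $L-1\le(1+\ln4)/0.16<15$, so $L\le15$. By symmetry, at most 15 cut points have $C_l\ge1/2$. Hence $k\le31$. □

## 6 The arity of optimal partitions on general ranges

On a general range two requirements work against each other. By Lemma 3, a run that is cut many times contains intervals whose distributions are far from $q_S$. The identity $IG=\lambda\kappa$ allows only few examples in such intervals, and small intervals have only few possible distributions.

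**Theorem 5** *An irreducible partition of $S$ has $O\bigl(m^{3/7}r^{5/7}(n\ln(mr))^{2/7}\bigr)$ intervals.*

**Proof** Let $\lambda$ and $\kappa$ be the gain ratio and the split information of the partition. Fix a division of the range into $r$ runs. The intervals that lie within one run form a *chain*. An interval that meets several runs is a chain by itself. There are fewer than $2r$ chains, and each is monotone.

*A second moment bound.* Along a chain every coordinate of $\sqrt{q_i}$ is monotone, so the $\ell_1$ lengths of the steps add up. For $i$ and $j$ in the same chain, Lemma 3 gives
$$\|\sqrt{q_i}-\sqrt{q_j}\|_2\ge m^{-1/2}\|\sqrt{q_i}-\sqrt{q_j}\|_1\ge|i-j|\sqrt{\lambda/m}.$$
In each chain choose an index $j$ that minimizes $\|\sqrt{q_j}-\sqrt{q_S}\|_2$, and put $d_i=i-j$ for the members of that chain. By the triangle inequality,
$$\|\sqrt{q_i}-\sqrt{q_S}\|_2\ge\tfrac12|d_i|\sqrt{\lambda/m}.$$
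From $\ln x\le x-1$ we obtain $D(q\|q')\ge2-2\sum_y\sqrt{q_yq'_y}=\|\sqrt q-\sqrt{q'}\|_2^2$. Therefore
$$\lambda\kappa=\sum_ip_iD(q_i\|q_S)\ge\frac{\lambda}{4m}\sum_ip_id_i^2 .$$
The unknown $\lambda$ cancels, leaving
$$\sum_ip_id_i^2\le4m\kappa .\tag{8}$$

*The split information.* Apply Gibbs' inequality [2] with weights proportional to $e^{-d_i^2/(4m\kappa)}$. The $d_i$ of one chain are distinct integers, so (8) yields
$$\kappa\le1+\ln\sum_ie^{-d_i^2/(4m\kappa)}\le1+\ln\bigl(2r(1+2\sqrt{\pi m\kappa})\bigr).$$
As $\sqrt\kappa\le e^{\kappa/2}$, this implies $e^{\kappa/2}\le2er(1+2\sqrt{\pi m})$. Hence $\kappa=O(\ln(mr))$.

*Small intervals are few.* Let $Q\ge1$, and consider those intervals of a chain that have at most $Q$ examples. Their distributions are distinct. Each coordinate is monotone and takes at most $Q^2+1$ values, so it changes at most $Q^2$ times. There are thus at most $1+mQ^2\le2mQ^2$ such intervals. For $Q<1$ there are none.

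Now take a chain with $t\ge4$ intervals. At most $t/4$ of them have size at most $\sqrt{t/(8m)}$, and at most $t/4+1\le t/2$ of them have $|d_i|<t/8$. At least $t/4$ intervals remain, so
$$\sum_{i\text{ in the chain}}|S_i|\,d_i^2\ge\frac t4\sqrt{\frac t{8m}}\;\frac{t^2}{64}=\frac{t^{7/2}}{256\sqrt{8m}} .$$
Summing over these chains and using (8), we get $\sum t^{7/2}=O(m^{3/2}n\kappa)$. The shorter chains contain at most $6r$ intervals altogether. By Hölder's inequality,
$$k\le6r+(2r)^{5/7}\Bigl(\sum t^{7/2}\Bigr)^{2/7}.$$
The claim follows, since $r\le n$ and $\kappa=O(\ln(mr))$. □

To attain the bound we use fractions with small denominators, as Jarník [10] did in constructing convex lattice polygons. Let $Q\ge5$ be an integer. Take the fractions $(3i+j)/(4i+j)$, where $i$ and $j$ are coprime and $1\le i,j\le Q/5$. They are distinct, lie in $(3/4,1)$, and have denominators at most $Q$. Any two of them therefore differ by at least $Q^{-2}$. Their number is at most $Q^2$ and at least
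$$\Bigl(1-\sum_{d\ge2}d^{-2}\Bigr)\lfloor Q/5\rfloor^2\ge\tfrac13\lfloor Q/5\rfloor^2 .$$

For each fraction form a two-class bin that has this frequency of the first class and a size in $(Q/2,Q]$. We call the sequence of these bins, in increasing order of frequency, a *ramp*. It has $\Theta(Q^2)$ bins and at most $Q^3$ examples.

A sample of $r$ ramps with $Q=\lfloor(n/r)^{1/3}\rfloor$ has $\Theta(r^{1/3}n^{2/3})$ segments. So Theorem 1 alone cannot bound the arity by anything smaller. To make gain ratio actually use all the borders of a ramp, we dilute the sample with uninformative examples.

**Theorem 6** *There is a constant $c_0$ such that, for all $r\ge2$ and $n\ge c_0r\ln r$, some two-class sample with at most $n$ examples and at most $r$ runs has a unique partition of maximum gain ratio, and this partition has $\Omega\bigl(r^{5/7}(n\ln r)^{2/7}\bigr)$ intervals.*

**Proof** Put
$$M=2\lfloor n/(4r)\rfloor,\qquad Q=\bigl\lfloor(M\ln r/9)^{1/7}\bigr\rfloor .$$
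By choosing $c_0$ large we ensure that $M\ge\ln r$ and that $M$ and $Q$ exceed any given constant. In particular, $Q^3\le M^{6/7}$.

A *neutral* bin has $M/2$ examples of each class. The sample consists of $r$ neutral bins, with a ramp between each two consecutive ones. Its size $n'$ satisfies $rM\le n'\le2rM\le n$. A neutral bin and the ramp after it form a run, so $r$ runs suffice.

Let $P_0$ be the partition into single bins. Its arity is $\Theta(rQ^2)$, which is of the required order. We show that it is the unique best partition.

Let $\lambda=GR(P_0)>0$. Since $H(q_S)\le\ln2$ and the neutral bins have entropy $\ln2$, we have $n'\,IG(P_0)\le rQ^3$. The neutral bins alone give $n'\kappa(P_0)\ge rM\ln r$. Hence
$$\lambda\le\frac{Q^3}{M\ln r}\le\frac1{9Q^4}.\tag{9}$$
For large $M$ it follows, uniformly in $r\ge2$, that
$$\frac{2Q^3}M+\lambda(1+\ln n')\le M^{-1/7}\Bigl(2+\frac{1+\ln(2rM)}{\ln r}\Bigr)<\frac18 .\tag{10}$$

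Adding a linear function to $w_\lambda$ does not change $\Phi_\lambda$. We may therefore work with
$$w(z)=w_\lambda(z)+|z|\ln2=|z|\,D\bigl(z/|z|\,\big\|\,(\tfrac12,\tfrac12)\bigr)+\lambda|z|\ln|z| .$$
For an interval $U$ let $E(U)=\sum_bw(b)-w(U)$, where $b$ ranges over the bins of $U$. This is the value of $\Phi_\lambda$ on the partition of $U$ into bins. It vanishes when $U$ is a single bin or the whole sample. We claim that $E(U)>0$ for every other interval.

We use Pinsker's inequality [2]: two-class distributions with frequencies $x$ and $x'$ have relative entropy at least $2(x-x')^2$.

*Case 1: $U$ contains no neutral bin.* Then $U$ consists of $j\ge2$ bins of one ramp, with frequencies $x_1<\dots<x_j$ and relative sizes $p_i\ge1/(2j)$. The partition of $U$ into bins has split information at most $\ln j$. Its gain is at least
$$2\sum_{i<l}p_ip_l(x_l-x_i)^2\ge\frac1{2j^2Q^4}\sum_{i<l}(l-i)^2=\frac{j^2-1}{24Q^4}\ge\frac{\ln j}{8Q^4}.$$
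By (9), $E(U)>0$.

*Case 2: $U$ begins and ends with a neutral bin.* Let $N$ and $R$ be the count vectors of a neutral bin and a ramp. Then $U=N+j(N+R)$ for some $0\le j\le r-1$. The sum $\sum_bw(b)$ is affine in $j$, and $w(N+j(N+R))$ is strictly convex in $j$. So $E$ is strictly concave in $j$. It vanishes at $j=0$ and $j=r-1$, and is therefore positive between them.

*Case 3: all other intervals.* Write $U=U_0\cup X$, where $U_0$ extends from the first to the last neutral bin of $U$, and $X$ is a non-empty union of ramp bins. By Case 2, $E(U_0)\ge0$.

If $U$ has $j$ neutral bins, then it meets at most $j+1\le2j$ ramps. Both of its class frequencies are thus at most $1/2+Q^3/M$. By (10),
$$\frac{\partial w}{\partial z_y}(U)=\ln\frac{2U_y}{|U|}+\lambda(1+\ln|U|)<\frac18\qquad(y=1,2).$$
Convexity now gives $w(U)-w(U_0)<|X|/8$. On the other hand, every ramp bin $b$ has frequency above $3/4$, so $w(b)\ge|b|/8$. Hence $E(U)>E(U_0)\ge0$, and the claim is proved.

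Finally, let $P\ne P_0$ be any partition with at least two intervals. None of its intervals is the whole sample, and at least one is not a single bin. Therefore
$$\Phi_\lambda(P)=\Phi_\lambda(P_0)-\sum_{U\in P}E(U)<0 ,$$
that is, $GR(P)<GR(P_0)$. □

## 7 Conclusion and future work

The denominator of gain ratio was known to preserve the restriction of cut points to segment borders. We have shown that it also limits their number, and by how much. For a fixed number of classes, the worst-case arity of an optimal partition is bounded on one monotone run and is of order $n^{2/7}$ on any fixed number $r\ge2$ of runs. The number of segments can be of order $n^{2/3}$ in both cases. With two classes, a monotone range or a freely grouped nominal attribute is always best split in two.

The general bound is informative when the runs contain many segments. If all attribute values are distinct and the labels are noisy, then $r$ is comparable to the number of segments, and Theorem 5 adds nothing to Theorem 1. Theorem 3 still restricts the optimal two-class partitions in that case.

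Two questions remain. We have not tried to optimize the constant in Theorem 4, and we know of no monotone sample that needs more than three intervals. We also do not know the correct dependence on $m$ in Theorem 5.
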